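# Critical Numbers of Equations for Hölderian Regularity and Strong Convergence of the Averaged CQ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split feasibility problem $x\in C$, $Ax\in Q+b$, where $C$ is a closed convex subset of a separable Hilbert space, $Q\subset\mathbb R^m$ is closed and convex, and $A$ is a bounded linear operator. We ask what can be secured by an arbitrarily small perturbation of $A$, made before the datum $b$ is known. For $m=1,2$ and a dense set of operators, every consistent problem has the bounded linear regularity property with exponent $(3-m)/4$, and the averaged CQ algorithm converges strongly with order $1/2$ and $1/6$, respectively. These values are optimal, and for $m\ge3$ no positive exponent can be secured in general. For $m=3$, a dense set of operators, and parameters fixed in advance, strong convergence still holds for all consistent data outside a set of zero two-dimensional Hausdorff measure. For $m\ge4$ we construct a convex body in $\ell_2$ such that, for *every* surjective operator, strong convergence fails for a set of data of positive $(m-1)$-dimensional measure and suitable starting points.

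**Keywords.** Split feasibility problem, Averaged CQ algorithm, Strong convergence, Hölderian regularity, Variational principle, Hilbert space.

## 1. Introduction

Let $H$ be a separable real Hilbert space, and let $C\subset H$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets. Denote by $\mathcal L_m$ the space of bounded linear operators from $H$ to $\mathbb R^m$. Given $A\in\mathcal L_m$ and a datum $b\in\mathbb R^m$, the split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q+b. \tag{1.1}$$

We write $S_b$ for the solution set and call $b$ *consistent* if $S_b\ne\emptyset$. With the case $Q=\{0\}$ in mind, we call $m$ the number of equations. Put

$$r(x):=\mathrm d_Q(Ax-b),\qquad \nabla(x):=A^*(I-P_Q)(Ax-b).$$

Xu [19] proposed the following averaged form of Byrne's CQ algorithm [5]. We allow variable stepsizes, as in [20].

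**Algorithm 1.1.** Choose $x_0\in C$. For $n\ge0$, choose $\alpha_n\in[0,1]$ and $\beta_n>0$, and set

$$y_n=P_C(x_n-\beta_n\nabla(x_n)),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n .$$

Write $t_n:=\sum_{j<n}\alpha_j\beta_j$ and fix $\sigma\in(0,1]$. A sequence generated by Algorithm 1.1 is *admissible* if

$$\beta_n\|\nabla(x_n)\|^2\le(2-\sigma)\,r^2(x_n)\ \text{ for all } n,\qquad t_n\to\infty. \tag{1.2}$$

For a suitable $\sigma$, the first condition covers the three stepsize rules of [20]: stepsizes in a compact subinterval of $(0,2/\|A\|^2)$, the dynamic stepsizes of López et al. [11], and, after finitely many steps, vanishing stepsizes. We say that the parameters are *prescribed* if they do not depend on $b$ or $x_0$ and

$$\beta_n\|A\|^2\le2-\sigma\ \text{ for all } n,\qquad t_n\to\infty. \tag{1.3}$$

Prescribed parameters generate admissible sequences.

The iterates need not converge strongly, as Hundal's example shows [9], [19, Example 3.7]. Convergence rates are therefore proved under a regularity hypothesis. Wang et al. [18] obtained linear convergence under bounded linear regularity, and Zhang et al. [21] treated the relaxed CQ algorithm under a Hölderian error bound. Yu, Wang, Li and Zhou [20] showed that bounded linear regularity with exponent $\tau<1$ (Definition 2.1 below) gives

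$$\|x_n-x^*\|=O\big(t_n^{-\tau/(2(1-\tau))}\big)$$

for Algorithm 1.1.

This leaves the question of when the hypothesis is available in a Hilbert space. The exponents known for convex polynomial systems deteriorate with the dimension [3, 22]. The generic and probabilistic results of [8] and [1] are also finite-dimensional.

Data in the relative interior of $AC-Q$ cause no difficulty (Lemma 2.4). Boundary data cannot be ignored, however. If $H$ is infinite-dimensional, $C$ has an interior point and $Q=\{0\}$, they are the only data that can determine $x$ uniquely. We therefore ask:

*For arbitrary $C$ and $Q$, can an arbitrarily small perturbation of $A$ secure Hölderian regularity, or at least strong convergence, for all data at once?*

The answer depends on $m$. In the following table, $\mathcal H^s$ denotes $s$-dimensional Hausdorff measure.

| $m$ | Best exponent valid for all consistent data | Best order, uniform over bounded sets of starting points | Strong convergence |
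|---|---|---|---|
| $1$ | $1/2$ | $t_n^{-1/2}$ | for all consistent data |
| $2$ | $1/4$ | $t_n^{-1/6}$ | for all consistent data |
| $3$ | none | no power of $t_n$ | outside an $\mathcal H^2$-null set of data, for prescribed parameters |
| $\ge4$ | none | no power of $t_n$ | can fail on a set of data of positive $\mathcal H^{m-1}$-measure |

The positive statements hold for all $C$, $Q$ and a dense set of operators (Theorems 3.3 and 3.5). The optimality and failure statements hold for a suitable $C\subset\ell_2$, for $Q=\{0\}$, and for every surjective operator (Theorems 4.3 and 4.4).

Thus a Hölderian exponent can always be secured if and only if $m\le2$. For prescribed parameters, strong convergence outside an $\mathcal H^{m-1}$-null set of data can always be secured if and only if $m\le3$. For $m\le2$ we also show that a Baire generic operator gives strong convergence for all sets $Q$ simultaneously (Theorem 3.4). We do not know whether the null set for $m=3$ can be made empty.

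The case $m=1$ is essentially contained in the differentiability theorems of Asplund [2] and of Borwein and Preiss [4], applied to a support function. To our knowledge the results for $m\ge2$ are new. Several ideas in the proofs come from elsewhere. We apply the variational principle of [4] to a volume functional, whose convexity along rank-one lines is due to Rogers and Shephard [16]. The idea of attaching orthogonal spikes to a ball, and estimating their effect on finite-dimensional sections, goes back to Matoušek and Matoušková [12]. Related dimension thresholds for porous sets appear in [10]. The slow rotation through successive planes is Hundal's [9]. The new task in Theorem 4.4 is to make this rotation work for all operators with a single set $C$.

Section 2 collects the preliminary facts. Section 3 contains the convergence theorems for $m\le3$, and Section 4 contains the counterexamples.

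## 2. Preliminaries

The closed unit ball of any of our spaces is denoted by $\mathbb B$, and the norm of $\mathbb R^m$ by $|\cdot|$. Measures of arbitrary sets are outer measures. The letter $c$ stands for positive constants that may change from line to line. The following notion is [20, Definition 2.3].

**Definition 2.1.** Let $0<\tau\le1$. The SFP (1.1) has the *bounded linear regularity property with exponent $\tau$* if, whenever $S_b\cap R\mathbb B\neq\emptyset$, there is $\gamma>0$ such that

$$\gamma\,\mathrm d_{S_b}(x)\le r^\tau(x)\qquad\text{for all }x\in C\cap R\mathbb B. \tag{2.1}$$

Parts (ii) and (iii) of the next lemma follow the argument of [20, Theorem 3.1]. In part (i) the comparison point need not be a solution.

**Lemma 2.2.** *Let $b$ be consistent and let $\{x_n\}$ be admissible.*

(i) *For every $z\in C$ and every $n$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha_n\beta_n\,r(x_n)\big(\sigma r(x_n)-2r(z)\big), \tag{2.2}$$

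$$\|x_n-z\|^2\le\|x_0-z\|^2+t_nr^2(z)/\sigma. \tag{2.3}$$

(ii) *For $z\in S_b$, the sequence $\|x_n-z\|$ is nonincreasing. Moreover, $\sigma\sum_n\alpha_n\beta_nr^2(x_n)\le\mathrm d^2_{S_b}(x_0)$ and $\liminf r(x_n)=0$. The sequence $\{x_n\}$ converges strongly if and only if $\inf_n\mathrm d_{S_b}(x_n)=0$, and its limit $x^*$ then belongs to $S_b$.*

(iii) *If $0<\tau<1$, $\gamma>0$ and $\gamma\,\mathrm d_{S_b}(x_n)\le r^\tau(x_n)$ for all $n$, then $\|x_n-x^*\|\le c\,t_n^{-\tau/(2(1-\tau))}$, where $c$ depends only on $\sigma,\gamma,\tau$.*

*Proof.* Write $Ax_n-b=q+e$ and $Az-b=q'+e'$, where $q,q'$ are the projections onto $Q$. Since $\langle e,q-q'\rangle\ge0$,

$$\langle\nabla(x_n),x_n-z\rangle\ge\langle e,e-e'\rangle\ge r^2(x_n)-r(x_n)r(z).$$

Now (2.2) follows from (1.2), the nonexpansiveness of $P_C$ and the convexity of $\|\cdot\|^2$. Maximizing its right-hand side over $r(x_n)$ and summing gives (2.3).

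The first three assertions of (ii) follow from (2.2) with $r(z)=0$. They imply that a strong limit is a solution. They also give $\|x_j-x_n\|\le2\mathrm d_{S_b}(x_n)$ for $j\ge n$, which proves the rest of (ii).

In (iii), the numbers $\mu_n=\mathrm d_{S_b}^2(x_n)$ satisfy

$$\mu_{n+1}\le\mu_n\big(1-\sigma\gamma^{2/\tau}\alpha_n\beta_n\mu_n^{1/\tau-1}\big).$$

Polyak's lemma ([14]; see [20, Lemma 2.2]) gives $\mu_n\le\big((1/\tau-1)\sigma\gamma^{2/\tau}t_n\big)^{-\tau/(1-\tau)}$. □

A lower semicontinuous real function on a Hilbert space has a proximal subgradient at a dense set of points [4], [7, Chapter 1, Theorem 3.1]. Applying this to $-W$ gives the next lemma for small $B$, and boundedness extends it to $\|B\|\le1$.

**Lemma 2.3.** *Let $W$ be a continuous real function on a Hilbert space, bounded on bounded sets. For each $A$ in a dense set there is $M$ such that*

$$W(A+B)+W(A-B)-2W(A)\le M\|B\|^2\qquad\text{whenever }\|B\|\le1.$$

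For integers $k$ so large that the following sets are nonempty, put

$$C_k:=C\cap k\mathbb B,\qquad Q_k:=Q\cap k\mathbb B,\qquad K_k:=AC_k-Q_k .$$

Since $C_k$ is weakly compact, $K_k$ is a compact convex subset of $\mathbb R^m$. The next lemma is a form of Robinson's argument [15].

**Lemma 2.4.** *Let $b\in K_k$, $x\in C_k$, $y\in Q_k$ and $p:=Ax-y\ne b$. Let $\hat b=A\hat x-\hat y$, with $\hat x\in C_k$ and $\hat y\in Q_k$, be the last point of $K_k$ on the ray from $p$ through $b$. Then*

$$\mathrm d_{S_b}(x)\le\frac{|p-b|}{|p-\hat b|}\,\|x-\hat x\|.$$

*In particular, if $b$ is in the relative interior of $K_k$, then $\mathrm d_{S_b}(x)\le c|p-b|$ with $c$ independent of $x$ and $y$.*

*Proof.* With $\theta=|p-b|/|p-\hat b|\in(0,1]$, the point $x+\theta(\hat x-x)$ belongs to $S_b$. Moreover, $|p-\hat b|$ is at least the distance from $b$ to the relative boundary of $K_k$. □

## 3. Convergence of the Averaged CQ Algorithm for at Most Three Equations

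Fix $A$, $k$ and unit vectors $\lambda\in\mathbb R^m$, $v\in H$. Let $\pi$ be the orthogonal projection of $\mathbb R^m$ onto $\lambda^\perp$. For $s\in\mathbb R$ put

$$A_s:=A+s\langle v,\cdot\rangle\lambda,\qquad L_s:=A_sC_k-Q_k+\mathbb B .$$

The set $\Omega:=\pi L_s$ does not depend on $s$. For $\xi\in\Omega$ let

$$f_s(\xi):=\max\{\langle\lambda,p\rangle:\ p\in L_s,\ \pi p=\xi\}.$$

This is a supremum of affine functions of $s$. Hence

$$\Phi_s:=f_s+f_{-s}-2f_0\ge0 .$$

**Definition 3.1.** The operator $A$ is *good* for $(C,Q)$ if for every $k$ there is $M_k$ such that

$$\int_\Omega\Phi_s(\xi)\,d\xi\le M_ks^2\qquad\text{for all unit }\lambda,v\text{ and all }0<s\le1. \tag{3.1}$$

For $m=1$ the integral means $\Phi_s(0)$.

**Lemma 3.2.** *For all $m$, $C$ and $Q$, the good operators are dense in $\mathcal L_m$.*

*Proof.* Give $\mathcal L_m$ the Hilbert–Schmidt norm, which is equivalent to the operator norm. Put

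$$W_k(A):=\operatorname{vol}(AC_k-Q_k+\mathbb B),\qquad W:=\sum_k2^{-k}W_k .$$

Each $W_k$ is continuous, and $W_k(A)\le c\,k^m(\|A\|+2)^m$. Thus Lemma 2.3 applies to $W$.

By Fubini's theorem, $W_k(A_s)=\int_\Omega(f_s+\tilde f_s)$, where $\tilde f_s$ is defined like $f_s$ with $-\langle\lambda,p\rangle$ in place of $\langle\lambda,p\rangle$. The function $\tilde f_s$ is also convex in $s$. So every $W_k(A_s)$ is convex in $s$, and

$$2^{-k}\int_\Omega\Phi_s\le W(A_s)+W(A_{-s})-2W(A).$$

Since $A_s-A$ has norm $|s|$, every operator provided by Lemma 2.3 is good. □

**Theorem 3.3.** *Let $m\in\{1,2\}$ and $\tau=(3-m)/4$, and let $A$ be good for $(C,Q)$. Then the SFP (1.1) has the bounded linear regularity property with exponent $\tau$ for every consistent $b$. The constant $\gamma$ in (2.1) can be chosen uniformly over all $b$ with $|b|\le R$ and $S_b\cap R\mathbb B\ne\emptyset$.*

*Every admissible sequence converges strongly to some $x^*\in S_b$, and*

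$$\|x_n-x^*\|\le\begin{cases}c\,t_n^{-1/2},&m=1,\\ c\,t_n^{-1/6},&m=2,\end{cases}$$

*where $c$ is uniform over these $b$ and over $x_0\in C\cap R\mathbb B$.*

*Proof.* Fix $k$. We first show that

$$\|x-\hat x\|\le c\,|Ax-y-\hat b|^\tau \tag{3.2}$$

whenever $x,\hat x\in C_k$, $y,\hat y\in Q_k$, and $\hat b=A\hat x-\hat y$ is a boundary point of $K_k$.

Put $p=Ax-y$ and $\ell=\|x-\hat x\|$, and take any $\delta>0$ with $\delta\ge|p-\hat b|$. It suffices to prove $\ell\le c\delta^\tau$. Since $\ell\le2k$, we may assume $\delta\le1/4$ and $\ell\ge7\delta$. Let $\lambda$ be an outer unit normal of $K_k$ at $\hat b$, and put

$$v=(x-\hat x)/\ell,\qquad s=7\delta/\ell\le1 .$$

The set $L_s$ contains the unit ball centered at $p+s\langle v,x\rangle\lambda$. The set $L_{-s}$ contains the unit ball centered at $\hat b-s\langle v,\hat x\rangle\lambda$. Let $\xi\in\lambda^\perp$ satisfy $|\xi-\pi\hat b|\le\sqrt\delta$, so that $|\xi-\pi p|\le2\sqrt\delta\le1$. Using $\sqrt{1-a^2}\ge1-a^2$, we get

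$$\begin{aligned}
f_s(\xi)&\ge\langle\lambda,\hat b\rangle-\delta+s\langle v,x\rangle+1-4\delta,\\
f_{-s}(\xi)&\ge\langle\lambda,\hat b\rangle-s\langle v,\hat x\rangle+1-\delta,\\
f_0(\xi)&\le\langle\lambda,\hat b\rangle+1 .
\end{aligned}$$

Hence $\Phi_s\ge s\ell-6\delta=\delta$ on a set of measure at least $\delta^{(m-1)/2}$. By (3.1),

$$\delta^{(m+1)/2}\le49M_k\,\delta^2/\ell^2 .$$

That is, $\ell\le7\sqrt{M_k}\,\delta^{(3-m)/4}$, which proves (3.2).

Given $R$, choose $k\ge R$ so that $P_Q(Ax-b)\in Q_k$ whenever $\|x\|\le R$ and $|b|\le R$. Every datum in the statement then lies in $K_k$. Let $x\in C\cap R\mathbb B$ with $r(x)>0$, and apply Lemma 2.4 with $y=P_Q(Ax-b)$. Since $|p-\hat b|\ge|p-b|=r(x)$, inequality (3.2) gives

$$\mathrm d_{S_b}(x)\le c\,r(x)\,|p-\hat b|^{\tau-1}\le c\,r^\tau(x).$$

Finally, an admissible sequence starting in $R\mathbb B$ stays in $3R\mathbb B$, so Lemma 2.2(iii) gives the rates. □

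If only strong convergence is required, the set of operators can be taken residual and independent of $Q$.

**Theorem 3.4.** *Let $m\in\{1,2\}$. For each $C$ there is a dense $G_\delta$ set $\mathcal G\subset\mathcal L_m$ with the following property. For every $A\in\mathcal G$, every nonempty closed convex $Q\subset\mathbb R^m$ and every consistent $b$, all admissible sequences converge strongly to a solution.*

*Proof.* Let $\mathcal G_{k,j}$ be the set of operators $A$ for which there is $\delta>0$ such that $\|x-x'\|\le1/j$ whenever $x,x'\in C_k$ satisfy

$$|Ax-Ax'|<\delta\quad\text{and}\quad\langle\lambda,Ax\rangle>\max_{z\in C_k}\langle\lambda,Az\rangle-\delta\ \text{ for some unit }\lambda .$$

This set is open, because $\delta/2$ works for every $A'$ with $\|A'-A\|<\delta/(4k)$.

It also contains every $A$ that is good for $(C,\{0\})$. Otherwise there would be $x_i,x_i'\in C_k$ with $\|x_i-x'_i\|>1/j$ such that $Ax_i$ and $Ax_i'$ converge to the same boundary point $A\hat x$ of $AC_k$, where $\hat x\in C_k$. By (3.2), both sequences would converge to $\hat x$, which is impossible. Hence $\mathcal G:=\bigcap_{k,j}\mathcal G_{k,j}$ is a dense $G_\delta$ set.

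Let $A\in\mathcal G$, let $\{x_n\}$ be admissible, and choose $k$ with $\{x_n\}\subset C_k$. By Lemma 2.2(ii), a subsequence satisfies $Ax_{n_i}\to Ax\in Q+b$ for some $x\in C_k$. If $Ax$ is a boundary point of $AC_k$, then $x_{n_i}\to x$ by the definition of $\mathcal G$. If it is an interior point, Lemma 2.4, applied to the set $\{0\}$ and the datum $Ax$, shows that the distance from $x_{n_i}$ to $C\cap A^{-1}(Ax)\subset S_b$ tends to zero. In both cases Lemma 2.2(ii) gives strong convergence. □

For $m=3$ the argument for (3.2) gives the exponent zero. The dynamics supplies a small additional gain: the residual is $o(t_n^{-1/2})$, while the iterates for nearby boundary data $b,b'$ stay close until $t_n$ is of order $|b-b'|^{-4}$.

**Theorem 3.5.** *Let $m=3$, let $A$ be good for $(C,Q)$, and let the parameters be prescribed. There is $Z_0\subset\mathbb R^3$ with $\mathcal H^2(Z_0)=0$ such that Algorithm 1.1 converges strongly to a solution for every consistent $b\notin Z_0$ and every $x_0\in C$.*

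*Proof.* We may assume $A\neq0$. Let $Z_0$ be the set of consistent data for which some sequence fails to converge strongly, and suppose that $\mathcal H^2(Z_0)>0$.

*Step 1: Reduction.* Under (1.3), each step of the algorithm is a nonexpansive map. For each $b$, the starting points of nonconvergent sequences therefore form a relatively open subset of $C$, and it suffices to consider a countable dense set of starting points.

By Lemma 2.2(ii), separability and countable subadditivity, there are $x_0\in C$, $z\in H$, $\rho>0$, $k$ and a set $Z$ with $\mathcal H^2(Z)>0$ such that the following hold for all $b\in Z$.

- The iterates $x_n(b)$ starting at $x_0$ satisfy $x_n(b)\in C_k$, $P_Q(Ax_n(b)-b)\in Q_k$ and $\mathrm d_{S_b}(x_n(b))\ge\rho$.
- There is $x^*(b)\in C_k$ with $Ax^*(b)-b\in Q_k$ and $\|x^*(b)-z\|\le\rho/8$.

Write $K=K_k$. By Lemma 2.4, $Z$ lies in the relative boundary of $K$. Since $\mathcal H^2(Z)>0$, the set $K$ is three-dimensional and $Z\subset\partial K$.

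*Step 2: Estimates for one sequence.* Let $b\in\partial K$ and let $r_n=r_n(b)$ be the residual of $x_n(b)$. The function $r^2/2$ is convex, and its gradient $\nabla$ is $\|A\|^2$-Lipschitz. The descent lemma at $y_n$ and convexity give

$$r_{n+1}^2\le r_n^2-\sigma\frac{\alpha_n}{\beta_n}\|x_n-y_n\|^2 .$$

Combining this with Lemma 2.2(ii) and summing by parts, we obtain, uniformly in $b$,

$$\sum_n\alpha_n\beta_nr_n^2\le c,\qquad t_{n+1}r_n^2\le c,\qquad\sum_nt_{n+1}\frac{\alpha_n}{\beta_n}\|x_n-y_n\|^2\le c. \tag{3.3}$$

Also, $(t_n-t_j)r_n^2\le\sum_{i\ge j}\alpha_i\beta_ir_i^2$ for $n\ge j$. Hence $t_nr_n^2(b)\to0$ for each $b$. These functions of $b$ are continuous, and $\mathcal H^2(\partial K)<\infty$. By Egorov's theorem we may shrink $Z$, keeping its measure positive, so that

$$\sup_{b\in Z}t_nr_n^2(b)\to0. \tag{3.4}$$

By Alexandrov's theorem, almost every point of $\partial K$ belongs to a ball contained in $K$ [17, Section 2.6]. Almost every point of $Z$ has positive upper density [13, Theorem 6.2]. We can thus fix $b\in Z$, a unit vector $\lambda$ and $a>0$ with

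$$b-a\lambda+a\mathbb B\subset K,\qquad\limsup_{h\downarrow0}h^{-2}\,\mathcal H^2\big(Z\cap(b+h\mathbb B)\big)>0. \tag{3.5}$$

Then $\lambda$ is the only outer unit normal of $K$ at $b$.

*Step 3: Comparison of two sequences.* Let $b'\in Z$ and $w=b-b'$. We claim that, for all $N$ and $0<\eta\le1$,

$$\|x_N(b)-x_N(b')\|^2\le c\big(\eta+|w|^2\sqrt{t_N}/\eta\big), \tag{3.6}$$

where $c$ does not depend on $b'$, $N$ or $\eta$.

The point $b'$ is not in the interior of the ball in (3.5). Hence $0\le\langle w,\lambda\rangle\le|w|^2/(2a)$, and comparison with that ball gives

$$\mathrm d_K(b+sw)\le(|s|+s^2)|w|^2/(2a)\qquad\text{for all }s\in\mathbb R .$$

For $0<\theta\le1$, we can therefore find $p,p'\in C_k$ and $\hat q,\hat q'\in Q_k$ with

$$Ap-\hat q=b'+w/\theta+\zeta,\qquad Ap'-\hat q'=b-w/\theta+\zeta',\qquad|\zeta|,|\zeta'|\le\frac{|w|^2}{a\theta^2}.$$

Consider step $n$ and omit the index. Put

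$$q=P_Q(Ax-b),\qquad e=Ax-q-b,\qquad\epsilon=Ay-q-b,$$

and use primes for the same quantities for $b'$. By (1.3), $|\epsilon|\le3|e|$ and $|\epsilon'|\le3|e'|$, and $y,y'$ stay in a fixed bounded set.

Test the projection inequality defining $y$ at $y'+\theta(p-y')\in C$, and the one defining $q$ at $q'+\theta(\hat q-q')\in Q$. Together they yield

$$\big\langle x-y,\ y'-y+\theta(p-y')\big\rangle\le\beta\big\langle e,\ (1-\theta)\epsilon'-\epsilon+\theta\zeta\big\rangle .$$

Add the inequality obtained by exchanging primed and unprimed quantities. With $d=x-x'$ and $d^+=y-y'$, the sum gives

$$\tfrac12\big(\|d^+\|^2-\|d\|^2+\|d^+-d\|^2\big)\le-\beta\langle e-e',\epsilon-\epsilon'\rangle+cE,$$

where

$$E=\theta\big(\|x-y\|+\|x'-y'\|\big)+\beta\theta\big(|e|^2+|e'|^2\big)+\beta\big(|e|+|e'|\big)|w|^2/\theta .$$

Since $\epsilon-\epsilon'=e-e'+A(d^+-d)$, we have

$$-\beta\langle e-e',\epsilon-\epsilon'\rangle\le\tfrac\beta4|A(d^+-d)|^2\le\tfrac12\|d^+-d\|^2 .$$

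Thus $\|d^+\|^2\le\|d\|^2+cE$. Averaging gives $\|d_{n+1}\|^2\le\|d_n\|^2+c\,\alpha_nE_n$.

Discard the steps with $\alpha_n=0$, and use $\theta_n=\eta(t_{n+1}/t_N)^{1/4}$ at step $n<N$. For $0<\kappa<1$,

$$\sum_{n<N}\alpha_n\beta_nt_{n+1}^{-\kappa}\le\frac{t_N^{1-\kappa}}{1-\kappa}.$$

By (3.3) and the Cauchy–Schwarz inequality,

$$\sum_{n<N}\alpha_n\theta_n\|x_n-y_n\|\le c\Big(\sum_{n<N}\frac{\alpha_n\beta_n\theta_n^2}{t_{n+1}}\Big)^{1/2}\le c\eta .$$

Again by (3.3),

$$\sum_{n<N}\alpha_n\beta_n\theta_nr_n^2\le c\eta,\qquad\sum_{n<N}\frac{\alpha_n\beta_nr_n}{\theta_n}\le\frac{c\sqrt{t_N}}\eta .$$

The same bounds hold for $b'$. As $d_0=0$, this proves (3.6).

*Step 4: The contradiction.* Fix $\eta$ with $2c\eta\le\rho^2/16$, where $c$ is the constant in (3.6). For small $h>0$, let $N$ be the last index with $t_N\le\eta^4h^{-4}$. The increments of $t_n$ are bounded, so $t_N\ge\eta^4h^{-4}/2$. By (3.4),

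$$0<\delta:=\sup_{b'\in Z}r_N(b')=o(h^2).$$

Let $v$ be the unit vector in the direction of $x_N(b)-x^*(b)$, and put $Z_h=Z\cap(b+h\mathbb B)$. By (3.6) and Step 1,

$$\langle v,x_N(b')-x^*(b')\rangle\ge\rho-\rho/4-\rho/4=\rho/2\qquad(b'\in Z_h).$$

For $b'\in Z_h$, choose an outer unit normal $\nu$ of $K$ at $b'$ and put $q=b'+\nu$. Let $\Gamma$ be the set of these points $q$. For small $h$ we have $\delta\le1/8$ and $\langle\nu,\lambda\rangle\ge1/2$ for all $b'\in Z_h$.

Since $\nu$ is an outer normal of $L_0$ at $q$, we have $f_0(\pi q)=\langle\lambda,q\rangle$. Since $|\nu-4\delta\lambda|\le1-\delta$, we have $q-4\delta\lambda\in Ax_N(b')-Q_k+\mathbb B$. Consequently,

$$f_s(\pi q)\ge\langle\lambda,q\rangle-4\delta+s\langle v,x_N(b')\rangle,\qquad f_{-s}(\pi q)\ge\langle\lambda,q\rangle-s\langle v,x^*(b')\rangle .$$

With $s=10\delta/\rho$, which is at most $1$ for small $h$, it follows that $\Phi_s\ge\delta$ on $\pi\Gamma$. By (3.1), $\mathcal H^2(\pi\Gamma)\le M_ks^2/\delta=c\delta$.

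For $q,q'\in\Gamma$, the inequality $\langle\nu,q'-q\rangle\le0$ gives $\langle\lambda,q'-q\rangle\le2|\pi(q'-q)|$. By symmetry, $|q-q'|\le3|\pi(q-q')|$. Moreover, the nonexpansive map $P_K$ sends $\Gamma$ onto $Z_h$. Therefore

$$\mathcal H^2(Z_h)\le9\,\mathcal H^2(\pi\Gamma)=o(h^2),$$

which contradicts (3.5). □

## 4. Counterexamples for Every Surjective Operator

In this section $H=\ell_2$, with standard basis $e_1,e_2,\dots$ and unit sphere $\mathbb S$, and $Q=\{0\}$. For a finite-dimensional subspace $E$, let $\mu_E$ be the uniform probability measure on $E\cap\mathbb S$. For $j\ge0$, let $R_j$ be the orthogonal projection onto the closed span of $\{e_i:i>j\}$.

For $w\in\mathbb S$, put $\hat w_0=1/\sqrt2$ and $\hat w_j=w_j/\sqrt2$ for $j\ge1$. Fix an injection $\iota$ from the nonempty finite tuples of nonnegative integers into the positive integers such that $\iota(j_1,\dots,j_N)>\max_ij_i$. Define

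$$\phi_N(w):=\sum_{j_1,\dots,j_N\ge0}\hat w_{j_1}\cdots\hat w_{j_N}\,e_{\iota(j_1,\dots,j_N)} .$$

The maps $\phi_1,\phi_2,\dots$ take values in the unit spheres of mutually orthogonal subspaces, and

$$\langle\phi_N(w),\phi_N(w')\rangle=\big(1-\tfrac14\|w-w'\|^2\big)^N,\qquad\|\phi_N(w)-\phi_N(w')\|\le\sqrt N\,\|w-w'\|. \tag{4.1}$$

The first $j$ coordinates of $\phi_N(w)$ involve only $\hat w_0,\dots,\hat w_{j-1}$. Hence, for $j\ge1$,

$$\|(I-R_j)\phi_N(w)\|\le\big(1-\tfrac12\|R_{j-1}w\|^2\big)^{N/2}\le e^{-N\|R_{j-1}w\|^2/4}. \tag{4.2}$$

**Lemma 4.1.** *Let $E$ be a subspace of dimension $d\ge2$. The following hold with constants depending only on $d$.*

(i) *Let $0<D\le1/2$ and $h\ge D^3$. Let $X$ be the set of $u\in E\cap\mathbb S$ such that $|\langle u,\phi_N(w)\rangle|\ge h$ for some $N\ge D^{-2}$ and some $w\in\mathbb S$ with $\|w-u\|\le D$. Then*

$$\mu_E(X)\le c\,D^{d+1}h^{-2}\log^2(1/D).$$

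(ii) *For all $x\in H$ and $N\ge1$,*

$$\int\langle x,\phi_N(u)\rangle^2\,d\mu_E(u)\le c\,N^{-(d-1)/2}\|x\|^2 .$$

*Proof.* (i) Put $L=\log(1/D)$. Let $u_1,\dots,u_J$ be a maximal $4D$-separated subset of $X$. Then $\mu_E(X)\le cJD^{d-1}$, so it suffices to show that $J\le cD^2L^2/h^2$.

Choose $N_a$ and $w_a$ for $u_a$ as in the definition of $X$, and put $v_a=\phi_{N_a}(w_a)$. Since $\|w_a-w_{a'}\|\ge\|u_a-u_{a'}\|/2$, formula (4.1) gives

$$0\le\langle v_a,v_{a'}\rangle\le\exp\big(-\|u_a-u_{a'}\|^2/(16D^2)\big).$$

The points $u_a$ are $4D$-separated in a $d$-dimensional space, so the row sums of this Gram matrix are at most $c$. Therefore

$$\sum_a\langle x,v_a\rangle^2\le c\|x\|^2\qquad(x\in H). \tag{4.3}$$

Let $j_a$ be the least $j\ge0$ with $\|R_ju_a\|\le4D\sqrt L+D$. If $j_a\ge1$, then $\|R_{j_a-1}w_a\|\ge4D\sqrt L$, and (4.2) gives $\|(I-R_{j_a})v_a\|\le D^4\le h/2$. This bound is trivial if $j_a=0$. Thus

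$$|\langle R_ju_a,v_a\rangle|\ge h/2\qquad\text{for all }j\le j_a. \tag{4.4}$$

Consider the quadratic forms $q_j(u)=\|R_ju\|^2+D^2\|u\|^2$ on $E$. They decrease with $j$, and their determinants lie in $[D^{2d},2^d]$. Sort the indices $a$ into at most $cL$ classes according to the value of $\lfloor\log_2\det q_{j_a}\rfloor$.

Fix a class and let $j$ be its smallest $j_a$. For every $a$ in the class, $q_j\ge q_{j_a}$ and $\det q_j\le2\det q_{j_a}$. The eigenvalues of $q_j$ relative to $q_{j_a}$ therefore lie in $[1,2]$, and

$$q_j(u_a)\le2q_{j_a}(u_a)\le cD^2L .$$

Let $\chi_1,\dots,\chi_d$ be a $q_j$-orthonormal basis of $E$, so that $\|R_j\chi_i\|\le1$. By (4.4) and the Cauchy–Schwarz inequality,

$$h^2/4\le cD^2L\sum_{i=1}^d\langle R_j\chi_i,v_a\rangle^2 .$$

Summing over the class and using (4.3), we see that it has at most $cD^2L/h^2$ members. This proves (i).

(ii) Define $T:H\to L^2(\mu_E)$ by $Tx=\langle x,\phi_N(\cdot)\rangle$. The kernel of $TT^*$ is $(1-\|u-u'\|^2/4)^N$, whose integral in either variable is at most $cN^{-(d-1)/2}$. The Schur test gives the result. □

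The main examples have a common form. We are given numbers $g_i\in(0,1/2]$ decreasing to zero, and continuous maps $\psi_i:\mathbb S\to\mathbb B$ such that $\sup_w|\langle e,\psi_i(w)\rangle|\to0$ for every $e\in H$. In the examples, this last condition holds because the ranges of the $\phi_N$ are mutually orthogonal. Put

$$a_i(w):=(1-g_i)w+\psi_i(w),\qquad C:=\overline{\operatorname{conv}}\Big(\mathbb B\cup\bigcup_ia_i(\mathbb S)\Big). \tag{4.5}$$

We call the points of $\mathbb B$ and the points $a_i(w)$ the *generators* of $C$. Let $U$ be the closed set of all $u\in\mathbb S$ such that

$$|\langle u,\psi_i(w)\rangle|\le\tfrac12g_i+\tfrac18\|w-u\|^2\qquad\text{for all }i\text{ and all }w\in\mathbb S. \tag{4.6}$$

**Lemma 4.2.** *Let $A\in\mathcal L_m$ be surjective, and let $F$ be the range of $A^*$. Let $u\in U\cap F$, $b=Au$ and $\Delta(x):=1-\langle u,x\rangle$.*

(i) *We have $\Delta(x)\ge\frac12\|x-u\|^2$ on $\mathbb B$, and $\Delta(a_i(w))\ge\frac12g_i+\frac18\|w-u\|^2$. Moreover, $0\le\Delta\le c\,r$ on $C$.*

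(ii) *$S_b=\{u\}$.*

(iii) *If $\|P_F\psi_i(u)\|^2\le g_i$, then there is $z_i\in C$ with*

$$r(z_i)\le2\|A\|g_i,\qquad\|z_i-u-\tfrac12\psi_i(u)\|\le2\sqrt{g_i}. \tag{4.7}$$

*Proof.* (i) The bound on $\mathbb B$ follows by expanding the square. The second bound follows from (4.6) and

$$1-(1-g_i)\langle u,w\rangle\ge g_i+\tfrac14\|w-u\|^2 .$$

Hence $\Delta\ge0$ on $C$. Writing $u=A^*\lambda$, we have $\Delta(x)=\langle\lambda,b-Ax\rangle\le|\lambda|\,r(x)$.

(ii) Fix a unit vector $e$ and $\varepsilon>0$. For all large $i$ and all $w$, part (i) gives

$$\langle e,a_i(w)-u\rangle\le\varepsilon+\|w-u\|\le\varepsilon+\sqrt{8\Delta(a_i(w))}.$$

For the finitely many other $i$, the numbers $\Delta(a_i(w))$ are bounded away from zero. Thus every generator satisfies

$$\langle e,x-u\rangle\le\varepsilon+c_\varepsilon\sqrt{\Delta(x)} .$$

The right-hand side is concave, so this holds on all of $C$. If $x\in S_b$, then $\Delta(x)=0$. Since $e$ and $\varepsilon$ are arbitrary, $x=u$.

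(iii) Write $\psi=\psi_i(u)$ and $\xi=P_F\psi-\langle u,\psi\rangle u$. Then $\xi\in F$, $\xi\perp u$ and $\|\xi\|^2\le g_i$. Let $z_i$ be the midpoint of $a_i(u)$ and the unit vector $\sqrt{1-\|\xi\|^2}\,u-\xi$. For some $\kappa\in[0,2g_i]$,

$$z_i-u=\tfrac12(\psi-\xi-\kappa u),\qquad P_F(z_i-u)=\tfrac12\big(\langle u,\psi\rangle-\kappa\big)u .$$

Since $A=AP_F$ and $|\langle u,\psi\rangle|\le g_i/2$, both estimates follow. □

We call $b=Au$ a *special datum* if $u\in U\cap F$ and $\|P_F\psi_i(u)\|^2\le g_i$ for all large $i$. Suppose that, for some $d\le m$,

$$\mu_E(U)\ge\tfrac12\ \text{ for all }E\text{ with }\dim E=d,\qquad\sum_i\frac1{g_i}\int\|P_F\psi_i(u)\|^2\,d\mu_F(u)<\infty. \tag{4.8}$$

Averaging the first condition over the $d$-dimensional subspaces of $F$ gives $\mu_F(U)\ge1/2$. By the second, almost every $u$ satisfies $\|P_F\psi_i(u)\|^2\le g_i$ for all large $i$. Since $A$ maps $F$ isomorphically onto $\mathbb R^m$, condition (4.8) implies that the special data have positive $\mathcal H^{m-1}$-measure.

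**Theorem 4.3.** *Let $m\ge1$ and $\tau_m=\max\{0,(3-m)/4\}$. There is a bounded closed convex set $C\subset\ell_2$ such that, for every surjective $A\in\mathcal L_m$, the following hold for a set of data $b$ of positive $\mathcal H^{m-1}$-measure.*

(i) *The SFP (1.1) with $Q=\{0\}$ has a unique solution $u$, and it does not have the bounded linear regularity property with any exponent $\tau>\tau_m$.*

(ii) *For all prescribed parameters and every $\kappa>\tau_m/(2(1-\tau_m))$,*

$$\sup_{x_0\in C}\ \sup_n\ t_n^\kappa\|x_n-u\|=\infty .$$

*Proof.* Put $g_i=4^{-i}$ and $\ell_i=i^{-3}g_i^{\tau_m}$ for $i\ge1$. We will find data with $S_b=\{u\}$, and points $z_i\in C$ such that, for large $i$,

$$\|z_i-u\|\ge c_0\ell_i,\qquad r(z_i)\le2\|A\|g_i, \tag{4.9}$$

where $c_0>0$ is fixed.

These inequalities give (i) at once. For (ii), start at $x_0=z_i$. By (2.3), $\|x_n-u\|\ge c_0\ell_i/2$ as long as $t_n\le T_i:=c\,\ell_i^2/g_i^2$, with $c$ small enough. The increments of $t_n$ are bounded and $T_i\to\infty$. So for large $i$ some $t_n$ lies in $[T_i/2,T_i]$. Since $T_i^\kappa\ell_i\to\infty$, this proves (ii).

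For $m=1$, take $C=\mathbb B$ and $b=Au$, where $u$ is a unit vector in the range of $A^*$. Unit vectors $z_i$ with $\langle u,z_i\rangle=1-g_i$ satisfy (4.9).

For $m\ge2$, put $d=\min\{m,3\}$, so that $\ell_i^2=i^{-6}2^{-(3-d)i}$. Define $C$ by (4.5) with

$$\psi_i=\rho\,\ell_i\,\phi_{4^i},\qquad0<\rho\le1/32 .$$

Let $\dim E=d$, and suppose that $u\in E\cap\mathbb S$ violates (4.6) for some $i$ and $w$. Then $\|w-u\|<1/2$. Let $j$ be the largest index in $\{1,\dots,i\}$ with $\|w-u\|\le D:=2^{-j}$. The right-hand side of (4.6) is at least $D^2/32$. Hence $u$ belongs to the set $X$ of Lemma 4.1(i) with $h=D^2/(32\rho\ell_i)$. It follows that

$$1-\mu_E(U)\le c\rho^2\sum_i\ell_i^2\sum_{j\le i}2^{(3-d)j}j^2\le c\rho^2\sum_ii^{-3}.$$

Fix $\rho$ so small that this is at most $1/2$.

By Lemma 4.1(ii), applied to an orthonormal basis of $F$, the $i$th term of the series in (4.8) is at most $c\,4^i\ell_i^22^{-(m-1)i}\le c\,i^{-6}$. So (4.8) holds. Since $\sqrt{g_i}=o(\ell_i)$, Lemma 4.2 gives $S_b=\{u\}$ and (4.9) for every special datum. □

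With four or more equations, the vectors $\psi_i(w)$ can be given a fixed length and made to rotate slowly. The iterates are then forced to follow them.

**Theorem 4.4.** *There are $\rho>0$ and a closed convex set $C$ with $\mathbb B\subset C\subset(1+\rho)\mathbb B\subset\ell_2$ that have the following property. For every $m\ge4$ and every surjective $A\in\mathcal L_m$, there is a set of data $b$ of positive $\mathcal H^{m-1}$-measure for which:*

(i) *the SFP (1.1) with $Q=\{0\}$ has a unique solution $u$;*

(ii) *for each $\sigma\in(0,1]$ there is $z\in C$ such that every admissible sequence with $\|x_0-z\|\le\rho/12$ satisfies*

$$\|x_n-u\|\ge\rho/4\qquad\text{for all }n .$$

*None of these sequences converges strongly.*

*Proof. Step 1: The set.* For $k\ge200$, put $N_k=2^{(k-2)^6}$. For $i$ in the block $k^3\le i<(k+1)^3$, put

$$g_i=2^{-i^2},\qquad\omega_i=\frac{\pi/2}{(k+1)^3-k^3},\qquad\theta_i=(i-k^3)\omega_i,$$

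$$\gamma_i=\cos\theta_i\,\phi_{N_k}+\sin\theta_i\,\phi_{N_{k+1}},\qquad\gamma_i'=-\sin\theta_i\,\phi_{N_k}+\cos\theta_i\,\phi_{N_{k+1}} .$$

Then $\sum_i\omega_i^2<\infty$. Also, including at the last index of each block,

$$\gamma_{i+1}=\cos\omega_i\,\gamma_i+\sin\omega_i\,\gamma_i'. \tag{4.10}$$

For $k\ge200$ we have $(k+1)^6\le\frac98(k-2)^6$ and $k^6-(k-1)^6\ge2(k+1)^3$. Hence, for $i$ in block $k$,

$$g_i\ge N_k^{-9/8},\qquad N_{k+1}\,g_i\le4^{-i}. \tag{4.11}$$

Define $C$ by (4.5) with $\psi_i=\rho\gamma_i$ for $i\ge200^3$, where $0<\rho\le1/64$ is chosen in the next step.

*Step 2: Verification of (4.8) with $d=4$.* Let $\dim E=4$, and suppose that $u\in E\cap\mathbb S$ violates (4.6). By (4.11), there are $N\in\{N_k:k\ge200\}$ and $w\in\mathbb S$ with

$$\rho\,|\langle u,\phi_N(w)\rangle|>\tfrac14N^{-9/8}+\tfrac1{16}\|w-u\|^2 .$$

In particular $\|w-u\|<1/2$. There are two cases.

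- If $\|w-u\|\le N^{-1/2}$, apply Lemma 4.1(i) with $D=N^{-1/2}$ and $h=D^{9/4}/(4\rho)$. For each $N$, these points $u$ have measure at most $c\rho^2N^{-1/4}\log^2N$.
- Otherwise, choose $D=2^{-j}$, $j\ge1$, with $D/2<\|w-u\|\le D$. Then $N\ge D^{-2}$, and we apply Lemma 4.1(i) with $h=D^2/(64\rho)$. For each $j$, these points $u$ have measure at most $c\rho^2j^22^{-j}$.

Summation gives $1-\mu_E(U)\le c\rho^2$ with an absolute constant $c$. Fix $\rho$ so that this is at most $1/2$. The set $C$ is now independent of $m$ and $A$.

Since $m\ge4$, Lemma 4.1(ii) and (4.11) bound the series in (4.8) by $c\sum_kk^2N_k^{9/8-3/2}<\infty$. Thus (4.8) holds.

From now on, $b=Au$ is a special datum and $\sigma$ is fixed. Constants may depend on $A$, $u$ and $\sigma$. Lemma 4.2 gives assertion (i), as well as points $z_i$ satisfying (4.7) for all large $i$. Put $\delta_i=4\|A\|g_i/\sigma$.

*Step 3: Passing from $z_i$ to $z_{i+1}$.* We claim that there are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i<\infty$ such that, for large $i$,

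$$x\in C,\ \ r(x)\le\delta_i\quad\Longrightarrow\quad\|x-z_{i+1}\|^2\le\|x-z_i\|^2+\varepsilon_i. \tag{4.12}$$

Let $i$ belong to block $k$. We first prove that

$$\langle x-u,\gamma_i'(u)\rangle\ge-\frac{6\Delta(x)}{g_{i-1}}-8\sqrt{N_{k+1}\Delta(x)}\qquad(x\in C). \tag{4.13}$$

The right-hand side is convex in $x$, so it suffices to check the generators, using Lemma 4.2(i). For $x\in\mathbb B$, we have $\|x-u\|\le\sqrt{2\Delta(x)}$. For $x=a_l(w)$ with $l<i$, we have $\|x-u\|\le3$ and $\Delta(x)\ge g_{i-1}/2$. In both cases (4.13) follows.

Let $x=a_l(w)$ with $l\ge i$. The inner product $\langle\gamma_l(w),\gamma'_i(w)\rangle$ equals $\sin(\theta_l-\theta_i)$ if $l$ is in block $k$, equals $\cos\theta_l\cos\theta_i$ if $l$ is in block $k+1$, and vanishes otherwise. It is therefore nonnegative. By (4.1), $\|\gamma_i'(w)-\gamma'_i(u)\|\le\sqrt{N_{k+1}}\,\|w-u\|$. Since $x-u=(w-u)-g_lw+\rho\gamma_l(w)$, we get

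$$\langle x-u,\gamma_i'(u)\rangle\ge-g_l-2\sqrt{N_{k+1}}\,\|w-u\| .$$

Now $g_l\le\sqrt{2\Delta(x)}$ and $\|w-u\|\le\sqrt{8\Delta(x)}$. This proves (4.13).

If $r(x)\le\delta_i$, then $\Delta(x)\le cg_i$. By (4.11) and (4.13), $\langle x-u,\gamma_i'(u)\rangle\ge-c2^{-i}$. Put $\bar z_i=u+\frac\rho2\gamma_i(u)$. By (4.10),

$$\begin{aligned}
\|x-\bar z_{i+1}\|^2-\|x-\bar z_i\|^2&=\rho(1-\cos\omega_i)\langle x-u,\gamma_i(u)\rangle-\rho\sin\omega_i\,\langle x-u,\gamma_i'(u)\rangle\\
&\le c(\omega_i^2+2^{-i}).
\end{aligned}$$

Since $\|z_i-\bar z_i\|\le2\sqrt{g_i}$ and $C$ is bounded, (4.12) holds with $\varepsilon_i=c(\omega_i^2+2^{-i})$.

*Step 4: The iterates follow the points $z_i$.* Choose $i_0$ so large that $\sum_{i\ge i_0}\varepsilon_i\le\rho^2/128$, and that (4.7), (4.12) and $\|z_i-u\|\ge3\rho/8$ hold for all $i\ge i_0$. Put $z=z_{i_0}$, and let $\{x_n\}$ be admissible with $\|x_0-z\|\le\rho/12$.

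We show by induction that for each $n$ there is $i\ge i_0$ with

$$\|x_n-z_i\|^2\le\frac{\rho^2}{128}+\sum_{l=i_0}^{i-1}\varepsilon_l. \tag{4.14}$$

This inequality implies $\|x_n-z_i\|\le\rho/8$, and hence $\|x_n-u\|\ge\rho/4$.

It holds for $n=0$ with $i=i_0$. Suppose that it holds for some $n$ and $i$. Then $x_n\ne u$, so $r(x_n)>0$. As long as $r(x_n)\le\delta_i$, (4.12) allows us to replace $i$ by $i+1$ in (4.14). Since $\delta_i\to0$, we reach an index $i$ for which (4.14) holds and

$$\sigma r(x_n)>\sigma\delta_i\ge2r(z_i).$$

By (2.2), $\|x_{n+1}-z_i\|\le\|x_n-z_i\|$. This completes the induction and proves (ii).

Finally, by Lemma 2.2(ii), a strong limit of $\{x_n\}$ would belong to $S_b=\{u\}$, which (ii) excludes. □
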